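# How Latent Noise Makes JEPA Collapse Exactly the Right Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Joint-Embedding Predictive Architecture (JEPA) with an auxiliary regression head is known to give distinct codes to non-bisimilar observations when the MDP is deterministic and both losses vanish. This guarantee supplies no margin, tolerates no error, and allows the encoder to keep irrelevant detail. We strengthen it by evaluating the heads on noisy latents. First, we determine the exact worst-case margin as a function of the two losses. It is independent of the horizon and the latent dimension, and it needs no regularity of the networks. It jumps to zero when the dynamics loss exceeds a universal multiple, about $0.48$, of the noise variance. Second, we prove a threshold theorem for stochastic MDPs, where the tolerable dynamics loss is cubic in the gap between transition laws and this exponent is optimal. Third, we prove the converse of non-collapse. With a small penalty on pairwise latent distances, every global minimizer, in any latent dimension, gives two observations the same code *if and only if* they are bisimilar.

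## 1 Introduction

JEPA world models predict the next embedding from the current one, and an auxiliary task is a common way to keep them from collapsing. Yu et al. [1] call this combination P-JEPA. Their *No Unhealthy Representation Collapse* theorem states that in a deterministic MDP, zero dynamics loss and zero auxiliary loss force non-bisimilar observations to have different codes. They leave open how to make bisimilar observations merge.

The zero-loss hypothesis cannot simply be relaxed. An encoder that outputs a tiny multiple of the auxiliary value has arbitrarily small loss and ignores the dynamics. Lipschitz bounds on the heads exclude this example [2]. However, once the predictor's Lipschitz constant exceeds one, the resulting margin and loss tolerance decay exponentially in the number of steps needed to tell two observations apart. For stochastic environments, Freed et al. [3] obtain a bisimulation from an exactly sufficient encoder. They note that exact sufficiency is unattainable for their Gaussian encoder, and that their theorems do not force distractors to be discarded.

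We show that noise in the latent addresses these problems. A head cannot reliably distinguish two codes that lie within a few noise widths of each other. If its loss is small, their successors must therefore be close too. Below a constant loss level the successors lie within the *same* radius, so errors do not accumulate.

This gives an exact trade-off between loss and margin (Thm. 1), which implies the theorem of [1]. A related argument handles stochastic MDPs (Thm. 2). Adding a penalty that draws codes together then produces exactly the bisimulation quotient (Thm. 3). For the counting environment of [1], the prediction of at least nine codes becomes exactly nine (Sec. 2.3).

## 2 Theoretical Characterization of JEPA with Latent Noise

Sec. 2.1 fixes the model and losses, Sec. 2.2 states the three theorems, and Sec. 2.3 applies them to counting.

### 2.1 Setup

An MDP has observations $\mathcal O$, actions $\mathcal A$ and a transition kernel $f(\cdot\mid o,a)$. When it is deterministic, $f(o,a)$ denotes the successor. The auxiliary function $p$ maps $\mathcal O$ to a Euclidean space and is not constant.

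A model consists of an encoder $E:\mathcal O\to\mathbb R^d$, a transition head $T$ and an auxiliary head $P$. The heads are arbitrary measurable functions. They receive $z=E(o)+\sigma\xi$, where $\sigma>0$ and $\xi\sim\mathcal N(0,I_d)$. In a deterministic MDP the losses are

$$
\ell_{dyn}(o,a)=\mathbb E\,\|T(z,a)-E(f(o,a))\|^2,\qquad 
\ell_p(o)=\mathbb E\,\|P(z)-p(o)\|^2 .
$$

Apart from the noise, this is the model of [1] with a squared auxiliary loss. There is no stop-gradient. We call a model **$(\varepsilon,\delta)$-trained** if $\ell_{dyn}\le\varepsilon\sigma^2$ and $\ell_p\le\delta$ everywhere. If the data give each pair $(o,a)$ probability at least $\rho_0$, average losses of at most $\rho_0\varepsilon\sigma^2$ and $\rho_0\delta$ suffice.

In a stochastic MDP, $T(z,a)$ is a probability distribution over latents. Let $\nu_o$ be the law of $z$ given $o$, and let $\nu_{o,a}=\sum_{o'}f(o'\mid o,a)\,\nu_{o'}$ be the law of the next latent. The dynamics loss is

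$$
\ell_{TV}(o,a)=\mathbb E_{z\sim\nu_o}\,\mathrm{TV}\big(T(z,a),\nu_{o,a}\big)^2 ,
$$

where $\mathrm{TV}\in[0,1]$ is total variation distance. By Pinsker's inequality, $\ell_{TV}$ is at most half the excess log loss $\ell_{KL}(o,a)=\mathbb E_z\,\mathrm{KL}(\nu_{o,a}\,\|\,T(z,a))$.

### 2.2 Theory

We describe bisimulation by partition refinement [4].

**Definition 1 (Largest bisimulation and gaps).** Let $\mathcal O$ and $\mathcal A$ be finite. Let $\Pi_0$ partition $\mathcal O$ by the value of $p$, and write $f_t(o,a)=(f(G\mid o,a))_{G\in\Pi_t}$. Observations $x,y$ share a block of $\Pi_{t+1}$ if $p(x)=p(y)$ and $f_t(x,a)=f_t(y,a)$ for all $a$. These partitions refine one another and stabilize at the *largest bisimulation* $\equiv$. We write $[o]$ for the class of $o$.

The *auxiliary gap* $\Delta$ is the least positive value of $\|p(x)-p(y)\|$. The *transition gap* $\eta$ is the least positive value of $\mathrm{TV}(f_t(x,a),f_t(y,a))$ over $t,x,y,a$, or $1$ if there is none.

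Deterministic MDPs have $\eta=1$. If all transition probabilities are multiples of $1/q$, then $\eta\ge1/q$.

In a deterministic MDP, finite or not, let $xw$ be the observation reached from $x$ by the finite action sequence $w$, and put

$$\Delta(x,y)=\sup_w\|p(xw)-p(yw)\| .$$

Then $x\not\equiv y$ means $\Delta(x,y)>0$, as in [1]. This quantity involves no discounting.

For $r\ge0$ and $g\sim\mathcal N(0,1)$, define

$$
\beta(r)=\tfrac14e^{-r^2/8}\,\mathbb E\,\mathrm{sech}(rg/2),\qquad 
M(\varepsilon,\delta)=\sup\{r\ge0:\ r^2\beta(r)\ge\varepsilon,\ \beta(r)>\delta\},
$$

with $\sup\varnothing=0$.

**Theorem 1 (Sharp Threshold for Unhealthy Collapse).** *Let $\varepsilon,\delta>0$.*

*(a) In every deterministic MDP, every $(\varepsilon,\delta)$-trained model satisfies*

$$
\|E(x)-E(y)\|\ \ge\ \sigma\,M\big(\varepsilon,\ \delta/\Delta(x,y)^2\big)\qquad\text{for all }x\not\equiv y .
$$

*(b) The function $M$ is optimal. For all $\varepsilon'>\varepsilon$ and $\delta'>\delta$, some finite one-action deterministic MDP has an $(\varepsilon',\delta')$-trained model with $d=1$ and a pair satisfying $\Delta(x,y)=1$ and $\|E(x)-E(y)\|=\sigma M(\varepsilon,\delta)$.*

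The proof is in Appx. B.1. Put $\varepsilon^\star=\max_r r^2\beta(r)$ and let $r^\star>0$ be a maximizer. Numerically $\varepsilon^\star\approx0.48$, although no proof uses this value.

- If $\varepsilon\le\varepsilon^\star$ and $\delta<\beta(r^\star)\Delta(x,y)^2$, the margin is at least $r^\star\sigma$.
- If $\varepsilon>\varepsilon^\star$, non-bisimilar codes can coincide, however small $\delta$ is.
- Explicitly, $\varepsilon\le0.42$ and $\delta\le0.1\,\Delta(x,y)^2$ give a margin of $2\sigma$.
- As the losses vanish, $M(\varepsilon,\delta)^2\sim8\log(1/\max\{\varepsilon,\delta\})$.

Theorem 1 implies the theorem of [1]. Take a noiseless zero-loss model on a finite $\mathcal O$, and let its heads first round their input to the nearest code. As $\sigma\to0$, both $\ell_{dyn}/\sigma^2$ and $\ell_p$ tend to zero. Non-bisimilar codes are therefore at least $2\sigma$ apart for some $\sigma>0$.

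The next result allows any laws $\nu_o$ on a standard Borel latent space, so it also covers categorical latents.

**Theorem 2 (No Unhealthy Collapse in Stochastic MDPs).** *In a finite MDP, define*

$$
\theta=\max_o\Big[\frac{16}{\eta^2}\sum_a\ell_{TV}(o,a)+\frac4{\Delta^2}\,\ell_p(o)\Big].
$$

*(a) If $\theta\le\eta/4$, there is a map $\Gamma$ from latents to bisimulation classes with $\nu_o\{z:\Gamma(z)\ne[o]\}\le\theta$ for every $o$. Hence $\mathrm{TV}(\nu_x,\nu_y)\ge1-2\theta$ whenever $x\not\equiv y$. The hypothesis holds if $\sum_a\ell_{TV}\le\eta^3/128$ and $\ell_p\le\eta\Delta^2/32$ everywhere.*

*(b) Both thresholds have the optimal order in $\eta$. For each $\eta\in(0,\frac14]$ there are two one-action MDPs with gaps $\eta$ and $\Delta=1$, each with a model in which $\nu_x=\nu_y$ for some $x\not\equiv y$. The first has $\ell_{TV}\le2\eta^3$ and $\ell_p=0$. The second has $\ell_{TV}=0$ and $\ell_p\le2\eta$.*

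The proof is in Appx. B.2. Appx. B.4 derives a finite-data version that applies to unseen observations.

For the converse we return to Gaussian noise and choose units with $\sigma=1$. Some penalty is needed, because scaling up any injective encoder drives the losses to zero.

Let $\rho$ be a distribution on $\mathcal O$ with least mass $\rho_{\min}>0$, and let $c_p>0$. Actions are uniformly random, as in the experiments of [1]. Using the sum-of-norms penalty of convex clustering [5], define

$$
L(E)=\inf_{T,P}\ \mathbb E_{o\sim\rho,\,a}\big[\ell(o,a)+c_p\ell_p(o)\big],\qquad
\Omega(E)=\sum_{x,y}\rho(x)\rho(y)\|E(x)-E(y)\| ,
$$

and $J_\lambda=L+\lambda\Omega$. Here $\ell$ is either $\ell_{dyn}$ in a deterministic MDP or $\ell_{TV}$ in any MDP.

**Theorem 3 (Exactly the Healthy Collapse).** *Fix a finite MDP with $N$ bisimulation classes, and any $d\ge1$. There are $\lambda_0,\kappa_0>0$ such that for $0<\lambda\le\lambda_0$, the objective $J_\lambda$ has a minimizer over all encoders and the following hold with $r=\sqrt{8\log(1/\lambda)}$.*

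*(a) Every minimizer satisfies*

$$E(x)=E(y)\iff x\equiv y .$$

*(b) The least distance between its $N$ codes is $r+O(\frac{\log r}{r})$. If $d\ge N-1$, all distances between its codes have this form, so the codes approach a regular simplex.*

*(c) If $J_\lambda(E)\le\min J_\lambda+\lambda\kappa$ with $0\le\kappa\le\kappa_0$, then bisimilar codes are at most $\kappa/\rho_{\min}^2$ apart, and non-bisimilar codes are at least $r-O(\frac{\log r}{r})$ apart.*

*The implied constants do not depend on $\lambda$, $\kappa$ or $E$.*

The proof is in Appx. B.3. For $\ell=\ell_{KL}$, it gives the same margin at any minimizer, with bisimilar codes within $O(\frac{\log r}{r})$ of each other.

### 2.3 How Latent Noise Shapes the Learned Representation

In the counting environment of [1], an image shows between $0$ and $8$ objects, two actions change the count, and $p$ indicates one target count.

Theorem 1 keeps different counts $2\sigma$ apart once $\varepsilon\le0.42$ and $\delta\le0.1$. The same numbers work for any maximal count, although distinguishing two counts can then take arbitrarily many steps.

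Theorem 3 yields exactly nine codes, even when $d=1$. Shape and color are removed although they are predictable within an episode. Appx. C also treats resampled positions and actions that sometimes fail.

## 3 Conclusion

**An error-correction view of JEPA.** A predictor trained on noisy latents has to restore the state as it advances it. Below a threshold, this restoration stops distinctions from fading over long horizons. The auxiliary task and the dynamics decide which observations differ, and the noise sets the distance between their codes.

**Limitations.** Theorem 1 uses bounds on the loss at each observation, so average losses cost a coverage factor. Theorem 3 concerns global or nearly global optima over unrestricted encoders and heads, and does not show that gradient descent finds them. Its $\lambda_0$ can be exponentially small in the size of the problem. For the log loss we prove only that bisimilar codes merge in the limit.

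**Conclusion.** With latent noise, non-collapse holds at nonzero loss, with an optimal horizon-free margin, and it extends to stochastic dynamics. One further penalty makes the guarantee two-sided.

# Appendix

## A Related Work

The closest results are those of Yu et al. [1], Gelada et al. [2] and Freed et al. [3]. It is well established that exact prediction of rewards and next-latent laws yields a bisimulation [2, 3, 6, 7].

At nonzero loss, DeepMDP [2] bounds the $\gamma$-discounted bisimulation metric, assuming $K$-Lipschitz latent dynamics with $\gamma K<1$. That metric is $O(\gamma^H)$ for a pair first distinguished after $H$ steps. Delgrange et al. [8] give discounted bounds for discrete latent models. Freed et al. identify their objective with a violation of sufficiency plus a model error, in the more general setting of histories. For finite MDPs, Theorem 2 shows that a small positive violation already makes the exact bisimulation class decodable. Other recent JEPA theory concerns planning regret [9] and identifiability in Gaussian worlds [10].

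Irrelevant detail can also be removed by fitting a bisimulation metric [11, 12], by explicit clustering [13], or by minimizing the entropy of a sufficient statistic [14]. The penalty in Theorem 3 is a convex function of the codes that treats all pairs alike. The conclusion is a form of neural collapse [15] in an unconstrained-features model [16], a connection suggested in [1]. Here the classes are never supplied as labels, and the regression targets are themselves learned. Limiting packing problems also arise in classification [17] and signal design [18].

The idea that restoration prevents errors from accumulating goes back to von Neumann [19]. Casey [20] and Maass and Orponen [21] showed that robustness to noise forces finite-state behavior in recurrent networks. Lemma 1 below is Le Cam's two-point argument, and $4\beta(r)$ is the minimum mean-square error of the binary Gaussian channel at signal-to-noise ratio $r^2/4$ [22]. The decoder in Theorem 2 follows partition refinement [4], which [13] also carries out with approximate predictions.

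## B Proof

Let $Q(t)=\Pr(g>t)$ for $g\sim\mathcal N(0,1)$. We use the standard bounds $c\,e^{-t^2/2}/(1+t)\le Q(t)\le e^{-t^2/2}$ for $t\ge0$, where $c>0$ is absolute, and

$$
\mathrm{TV}\big(\mathcal N(u,\sigma^2I),\mathcal N(v,\sigma^2I)\big)=1-2Q\Big(\frac{\|u-v\|}{2\sigma}\Big)\le\frac{\|u-v\|}{\sigma\sqrt{2\pi}} .\tag{1}
$$

The function $\beta$ is continuous and strictly decreasing. Since $1\le\cosh t\le e^{t^2/2}$,

$$
\frac{e^{-r^2/8}}{4\sqrt{1+r^2/4}}\le\beta(r)\le\frac{e^{-r^2/8}}4 .\tag{2}
$$

This gives $\beta(2)>0.107$ and the asymptotics of $M$ stated after Theorem 1.

### B.1 Deterministic MDPs

**Lemma 1.** *Let $z_i\sim\mathcal N(u_i,\sigma^2I)$ for $i=0,1$, with $\|u_0-u_1\|=\sigma r$. For every measurable $h$ and all Euclidean targets $y_0,y_1$,*

$$
\max_i\mathbb E\|h(z_i)-y_i\|^2\ge\beta(r)\|y_0-y_1\|^2 .
$$

*Some $h$ with values in the segment $[y_0,y_1]$ makes both errors equal to the right-hand side.*

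*Proof.* Let $q_0,q_1$ be the two densities. At each point,

$$
q_0\|h-y_0\|^2+q_1\|h-y_1\|^2\ge\frac{q_0q_1}{q_0+q_1}\|y_0-y_1\|^2 ,
$$

with equality for $h=(q_0y_0+q_1y_1)/(q_0+q_1)$. By symmetry, this $h$ has equal errors.

Now integrate. The directions orthogonal to $u_0-u_1$ integrate out. In the remaining coordinate, centered and scaled, the densities are $\varphi(t)e^{\pm rt/2-r^2/8}$, where $\varphi$ is the standard normal density. Hence $\int q_0q_1/(q_0+q_1)=2\beta(r)$. ∎

*Proof of Theorem 1(a).* Let $r$ satisfy $r^2\beta(r)\ge\varepsilon$ and $\beta(r)>\delta/\Delta(x,y)^2$. Call a pair $(u,v)$ *close* if $\|E(u)-E(v)\|\le\sigma r$. For a close pair, Lemma 1 applied to $T(\cdot,a)$ and to $P$ gives

$$
\|E(f(u,a))-E(f(v,a))\|^2\le\frac{\varepsilon\sigma^2}{\beta(r)}\le\sigma^2r^2,\qquad
\|p(u)-p(v)\|^2\le\frac{\delta}{\beta(r)} .
$$

Suppose $(x,y)$ is close. By the first inequality, $(xw,yw)$ is close for every $w$. By the second, $\Delta(x,y)^2\le\delta/\beta(r)$, contrary to the choice of $r$. So $\|E(x)-E(y)\|>\sigma r$, and we take the supremum over $r$. ∎

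*Proof of Theorem 1(b).* By scaling, assume $\sigma=1$. Fix $\varepsilon''\in(\varepsilon,\varepsilon')$. Put $r_0=M(\varepsilon,\delta)$, and as long as $\beta(r_j)>\delta$ put

$$r_{j+1}=\sqrt{\varepsilon''/\beta(r_j)}>0 .$$

If $r\ge r_0$ and $\beta(r)>\delta$, then $r^2\beta(r)\le\varepsilon$. Otherwise a slightly larger number would belong to the set defining $M$. By induction, $r_{j+1}^2\ge(\varepsilon''/\varepsilon)\,r_j^2$. The sequence therefore stops at some finite $H$ with $\beta(r_H)\le\delta$.

Take observations $x_j^\pm$ for $0\le j\le H$ and an absorbing observation $x_\bot$. The single action sends $x_j^\pm$ to $x_{j+1}^\pm$ for $j<H$, and sends $x_H^\pm$ to $x_\bot$. Let $p(x_H^\pm)=\pm\frac12$, and let $p=0$ elsewhere. Then $\Delta(x_0^+,x_0^-)=1$. For large $\Lambda$, define

$$E(x_j^\pm)=j\Lambda\pm r_j/2,\qquad E(x_\bot)=(H+1)\Lambda .$$

Each head rounds $z/\Lambda$ to the nearest $j\in\{0,\dots,H+1\}$. If $j\le H$, it applies the optimal rule of Lemma 1 for the pair $x_j^\pm$. Otherwise it outputs the target of $x_\bot$.

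Rounding fails with probability at most $e^{-c\Lambda^2}$ for some $c>0$, and a failure costs $O(\Lambda^2)$. Its contribution thus vanishes as $\Lambda\to\infty$. In the limit, the dynamics loss at $x_j^\pm$ is $r_{j+1}^2\beta(r_j)=\varepsilon''$ for $j<H$, the auxiliary loss at $x_H^\pm$ is $\beta(r_H)\le\delta$, and all other losses are zero. So the model is $(\varepsilon',\delta')$-trained for large $\Lambda$, and the codes of $x_0^\pm$ are $r_0$ apart. ∎

### B.2 Stochastic MDPs

*Proof of Theorem 2(a).* We construct maps $\Gamma_t$ that recover the $\Pi_t$-block of $o$ from $z\sim\nu_o$ with error at most $\theta$, for every $o$. All ties are broken by a fixed order.

*Base.* Let $\hat p(z)$ be the element of $p(\mathcal O)$ nearest to $P(z)$. It equals $p(o)$ unless $\|P(z)-p(o)\|\ge\Delta/2$. By Markov's inequality, this event has probability at most $4\ell_p(o)/\Delta^2\le\theta$. Let $\Gamma_0(z)$ be the block with value $\hat p(z)$.

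*Inductive step.* Write $\Gamma_t\nu$ for the law of $\Gamma_t(z)$ when $z\sim\nu$. Draw $o'\sim f(\cdot\mid o,a)$ and $z'\sim\nu_{o'}$. The decoded block of $z'$ differs from the block of $o'$ with probability at most $\theta$. Therefore

$$\mathrm{TV}\big(\Gamma_t\nu_{o,a},\,f_t(o,a)\big)\le\theta\le\eta/4 .$$

Let $\hat f(z,a)$ be the element of $\{f_t(x,a):x\in\mathcal O\}$ nearest to $\Gamma_tT(z,a)$. If $\mathrm{TV}(T(z,a),\nu_{o,a})<\eta/4$, then $\Gamma_tT(z,a)$ is at distance less than $\eta/2$ from $f_t(o,a)$. Distinct candidates are at least $\eta$ apart, so in that case $\hat f(z,a)=f_t(o,a)$. Markov's inequality gives

$$\nu_o\{z:\hat f(z,a)\ne f_t(o,a)\}\le16\,\ell_{TV}(o,a)/\eta^2 .$$

The $\Pi_{t+1}$-block of $o$ is determined by the tuple $(p(o),(f_t(o,a))_a)$. Let $\Gamma_{t+1}(z)$ be the block with tuple $(\hat p(z),(\hat f(z,a))_a)$, or a fixed block if there is none. By a union bound, its error is at most $\theta$.

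Take $\Gamma=\Gamma_t$ once the partitions have stabilized. For $x\not\equiv y$, the event $\{\Gamma=[x]\}$ has probability at least $1-\theta$ under $\nu_x$ and at most $\theta$ under $\nu_y$. ∎

*Proof of Theorem 2(b).* The first MDP has seven observations. Two of them, $w_0$ and $w_1$, are absorbing, and $p$ is the indicator of $w_1$. The others move as follows.

| From | Successors and probabilities |
|---|---|
| $x$ | $u$ with $\frac12+\eta$; $v$ with $\frac12-\eta$ |
| $y$ | $u'$ with $\frac12$; $v$ with $\frac12$ |
| $u,\ u'$ | $w_1$ with $\frac12+\eta$; $w_0$ with $\frac12-\eta$ |
| $v$ | $w_1$ with $\frac12$; $w_0$ with $\frac12$ |

Here $u\equiv u'\not\equiv v$, so $x\not\equiv y$. At every stage, distinct vectors $f_t$ are at distance either $\eta$ or at least $\frac12-\eta$. The distance $\eta$ occurs, so the transition gap is $\eta$.

Use latent symbols $X,U,V,W_0,W_1$. Encode both $x$ and $y$ as $X$. Encode $u',v,w_0,w_1$ as $U,V,W_0,W_1$ respectively. Encode $u$ as $V$ with probability $\tau=2\eta/(1+2\eta)$, and as $U$ otherwise.

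Since $(\frac12+\eta)(1-\tau)=\frac12$, the next-latent laws of $x$ and $y$ agree. We can therefore choose heads that are exact at every observation other than $u$. The only nonzero loss is $\ell_{TV}(u)=\tau\eta^2\le2\eta^3$.

For the second MDP, delete $w_0,w_1$, send $u,u',v$ to $v$, and let $p$ be the indicator of $\{u,u'\}$. Again $x\not\equiv y$ and the transition gap is $\eta$. Keep the encoder and choose heads that are exact away from $u$. The only nonzero loss is $\ell_p(u)=\tau\le2\eta$. ∎

### B.3 Exact collapse

Merging codes changes the targets of the predictor as well as its inputs. The next lemma bounds the effect on the loss multiplicatively.

**Lemma 2.** *Let $(Y_i)$ and $(Y_i')$ be finite families in a convex subset $\mathcal C$ of a normed space, with $\|Y_i-Y_i'\|\le D$. Suppose distinct values among the $Y_i'$ are at least $S>0$ apart, and $D\le S/4$. Then there is a measurable $h:\mathcal C\to\mathcal C$ such that*

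$$\|h(t)-Y_i'\|\le(1+8D/S)\,\|t-Y_i\|\qquad\text{for all }t\text{ and }i .$$

*Proof.* Let $v$ be the value among the $Y_i'$ nearest to $t$. Obtain $h(t)$ by moving $t$ toward $v$ by the distance $\min\{D,\|t-v\|\}$.

If $Y_i'=v$, then $\|h(t)-Y_i'\|=(\|t-v\|-D)_+\le\|t-Y_i\|$.

If $Y_i'\ne v$, then $\|t-Y_i'\|\ge S/2$, so $\|t-Y_i\|\ge S/4$. Hence

$$\|h(t)-Y_i'\|\le\|t-Y_i\|+2D\le(1+8D/S)\|t-Y_i\| .\qquad∎$$

*Proof of Theorem 3.* Write $s=(\log r)/r$. The letter $K$ denotes constants independent of $\lambda,\kappa,E$. We take $\lambda$ small and $\kappa\le1$. Since $p$ is not constant, $N\ge2$.

**Existence.** The objective is invariant under translation, and $\Omega$ is coercive once one code is fixed at the origin. It remains to check that $L$ is continuous.

Consider encoders with codes in a fixed ball. By projection, we may restrict $P$ to the convex hull of $p(\mathcal O)$ and, for the squared loss, $T$ to that ball. The integrands are then bounded and Lipschitz in their targets. By (1), the losses are Lipschitz in $E$ uniformly over such heads. Their infimum $L$ is therefore continuous.

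**Step 1: a competitor.** Let $V>0$ be the minimum of

$$\sum_{G\ne G'}\rho(G)\rho(G')\|u_G-u_{G'}\|$$

over points $u_G\in\mathbb R^d$, one per bisimulation class, with pairwise distances at least $1$. Take minimizing points and encode $o$ as $Ru_{[o]}$, where $R^2=r^2+24\log r$.

Because $\equiv$ is a bisimulation, the targets of both heads depend only on the class and the action. Let the heads output the targets of the nearest code. They select a wrong class with probability at most $Ne^{-R^2/8}=N\lambda/r^3$, at a cost of at most $KR^2$. Since $R\le r+12s$,

$$\min J_\lambda\le\lambda(Vr+Ks).\tag{3}$$

From now on, let $J_\lambda(E)\le\min J_\lambda+\lambda\kappa$, and put

$$
m=\min_{x\not\equiv y}\|E(x)-E(y)\|,\qquad D=\max_{x\equiv y}\|E(x)-E(y)\|,
$$

$$
W=\sum_{x\equiv y}\rho(x)\rho(y)\|E(x)-E(y)\|\ \ge\ 2\rho_{\min}^2D .
$$

**Step 2: different classes are far apart.** By (3), there are heads whose losses are at most $b=K\lambda r$ at every observation and action. Note that $b\to0$ as $\lambda\to0$.

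For $\ell_{dyn}$, choose $t$ with $\beta(t)=2b\max\{1,\Delta^{-2}\}$. For small $\lambda$ we have $t\ge1$, so $t^2\beta(t)\ge b$ and $\beta(t)>b/\Delta^2$. Theorem 1 gives $m\ge t$, and hence $\beta(m)\le K\lambda r$.

For $\ell_{TV}$, we have $\theta\le K\lambda r\le\eta/4$. Theorem 2 and (1) give $Q(m/2)\le K\lambda r$.

In both cases $e^{-m^2/8}/(1+m)\le Kre^{-r^2/8}$. If $m\le r$, this yields $m^2\ge r^2-K\log r$. Thus in all cases

$$m\ge r-Ks.\tag{4}$$

**Step 3: each class is small.** Independently for each class $G$, draw a representative $X_G\sim\rho(\cdot\mid G)$. Define the random encoder $E'(o)=E(X_{[o]})$.

The $N$ codes of $E'$ are at least $m$ apart, so $\Omega(E')\ge Vm$. By independence,

$$\mathbb E\,\Omega(E')=\Omega(E)-W.\tag{5}$$

Combining these facts with (3) gives

$$L(E)/\lambda+W+Vm\le Vr+Ks+\kappa.\tag{6}$$

By (4), it follows that

$$L(E)/\lambda+W\le Ks+\kappa.\tag{7}$$

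In particular, $D\le\eta/8$ once $\lambda_0$ and $\kappa_0$ are small.

**Step 4: merging gains more than it costs.** Fix the representatives. Let $Y(o,a)$ and $Y'(o,a)$ be the dynamics targets under $E$ and $E'$. They are vectors with the Euclidean norm for $\ell_{dyn}$, and probability measures with the total variation norm for $\ell_{TV}$. In both cases $\|Y(o,a)-Y'(o,a)\|\le D$, using (1) for the latter. Moreover, $Y'(o,a)$ depends only on $[o]$ and $a$.

For fixed $a$, distinct values of $Y'(\cdot,a)$ are at least $\eta/2$ apart:

- For $\ell_{dyn}$, they are at least $m\ge1$ apart.
- For $\ell_{TV}$, their mixing weights on classes are at least $\eta$ apart. Nearest-code decoding recovers the mixture component with error at most $Ne^{-m^2/8}\le\eta/4$. The mixtures are therefore at least $\eta/2$ apart.

Take any heads $T,P$ for $E$. Lemma 2 with $S=\eta/2$ supplies a map $h_a$ for each action. Equip $E'$ with the heads $T'(z,a)=h_a(T(z,a))$ and $P$.

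Under $E'$, an observation in $G$ has the latent law that $X_G$ has under $E$, and its dynamics target is $Y'(X_G,a)$. Its dynamics loss is therefore at most $(1+16D/\eta)^2\ell(X_G,a)$, and its auxiliary loss is $\ell_p(X_G)$. Averaging over the representatives and taking the infimum over $T,P$ gives

$$\mathbb E\,L(E')\le(1+KD)\,L(E).$$

Together with (5), this implies

$$J_\lambda(E)-\lambda\kappa\le\mathbb E\,J_\lambda(E')\le J_\lambda(E)+KD\,L(E)-\lambda W .$$

By (7), we can shrink $\lambda_0$ and $\kappa_0$ so that $KL(E)/\lambda\le\rho_{\min}^2$ for this $K$. Then

$$2\rho_{\min}^2D\le W\le\rho_{\min}^2D+\kappa .$$

So $D\le\kappa/\rho_{\min}^2$. With (4) this proves (c), and the case $\kappa=0$ proves (a).

**Step 5: geometry.** For $\kappa=0$, (4) and (6) give $m=r+O(s)$. If $d\ge N-1$, the regular simplex shows that $V=\sum_{G\ne G'}\rho(G)\rho(G')$. By (3) and (4),

$$\sum_{x\not\equiv y}\rho(x)\rho(y)\big(\|E(x)-E(y)\|-m\big)\le Ks .$$

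Every term is nonnegative, so every term is $O(s)$. This proves (b). ∎

Steps 1–3 also hold for $\ell_{KL}$. In Step 1, convexity bounds the divergence between two Gaussian mixtures on the codes by $KR^2$. In Step 2, Pinsker's inequality reduces to $\ell_{TV}$. Any minimizer therefore has $m=r+O(s)$ and $D=O(s)$.

### B.4 Finite data regime

The finite-data theorem of [1] concerns observations in the training set. Theorem 2 gives a guarantee on new observations.

Consider a finite deterministic MDP on hidden states, with $p$ a function of the state. At each visit to a state $s$, an observation is drawn afresh from a distribution depending only on $s$. The observation space may be infinite.

Let $\nu_s$ be the law of $E(o)+\sigma\xi$ given $s$. Let $\bar\ell_{dyn}(s,a)$ and $\bar\ell_p(s)$ be the squared losses averaged over the current observation, the next observation and the noise.

Apply Theorem 2 to the hidden MDP, which has $\eta=1$, using the predictor $\mathcal N(T(z,a),\sigma^2I)$. By (1), convexity of total variation and Jensen's inequality, $\ell_{TV}\le\bar\ell_{dyn}/(2\pi\sigma^2)$. Hence

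$$
\theta\le\max_s\Big[\frac{8}{\pi\sigma^2}\sum_a\bar\ell_{dyn}(s,a)+\frac4{\Delta^2}\bar\ell_p(s)\Big].\tag{8}
$$

**Corollary 1.** *Draw $n$ independent transitions, with independent noise, from a distribution giving each hidden pair $(s,a)$ probability at least $\rho_0$. Let $\mathcal F$ be a finite class of models for which the sample loss*

$$Z=\frac8{\pi\sigma^2}\|T(z,a)-E(o')\|^2+\frac4{\Delta^2}\|P(z)-p(s)\|^2$$

*is at most $B$, and let $\hat Z$ be its empirical mean. With probability at least $1-\alpha$, every model in $\mathcal F$ satisfying*

$$\hat\theta:=\frac2{\rho_0}\Big(\hat Z+\frac{B\log(|\mathcal F|/\alpha)}n\Big)\le\frac14$$

*admits a decoder that recovers the bisimulation class from the noisy latent of a fresh observation. Its error is at most $\hat\theta$ in every hidden state.*

*Proof.* Since $Z\ge0$ and $\mathbb EZ^2\le B\,\mathbb EZ$, the inequality $e^{-u}\le1-u+u^2/2$ and Chernoff's method give

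$$\Pr(\hat Z\le\mathbb EZ-t)\le\exp\big(-nt^2/(2B\,\mathbb EZ)\big).$$

Put $\zeta=B\log(|\mathcal F|/\alpha)/n$. By a union bound, with probability at least $1-\alpha$ all models satisfy

$$\mathbb EZ-\hat Z\le\sqrt{2\zeta\,\mathbb EZ}\le\tfrac12\mathbb EZ+\zeta .$$

By (8), $\rho_0\theta\le\mathbb EZ$. So $\theta\le\hat\theta$, and Theorem 2 applies. ∎

## C Theory's Prediction

Let the count range over $\{0,\dots,k_{\max}\}$, with $k_{\max}\ge1$. The two actions raise or lower it by one and saturate at the ends. Let $p$ indicate the count $k_\star$. We allow each action to leave the count unchanged with a fixed probability less than one.

**Proposition 1.** *Two states are bisimilar if and only if they have the same count.*

The deterministic case is proved in [1], and the same argument extends.

*Proof.* The count determines both $p$ and the law of the next count, so equality of counts is a bisimulation.

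Given two different counts, choose one nearest to $k_\star$, at distance $t$. If $t=0$, their auxiliary values differ. Otherwise, repeat $t$ times the action that moves the chosen count toward $k_\star$. It arrives with positive probability. The other count cannot arrive, because it is either farther away on the same side or lies on the opposite side. Bisimilar states have the same law of $p$ after any action sequence, so these two are not bisimilar. ∎

This yields three predictions.

1. **Deterministic environment.** Different counts have $\Delta(x,y)=1$, so Theorem 1 separates them by $\sigma M(\varepsilon,\delta)$. For $k_{\max}=8$, Theorem 3 gives exactly nine codes. They approach a regular simplex when $d\ge8$.

2. **Resampled positions.** Take count, shape and color as the hidden state. Suppose $\bar\ell_{dyn}\le\varepsilon\sigma^2$ and $\bar\ell_p\le\delta$. By (8), the count is decodable with error at most $16\varepsilon/\pi+4\delta$, provided this is at most $\frac14$. The bound involves neither $k_{\max}$ nor the number of possible images.

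3. **Actions that fail with probability $1/q$, for an integer $q\ge2$.** Here $\eta\ge1/q$. By Theorem 2, the conditions $\ell_{TV}\le1/(256q^3)$ and $\ell_p\le1/(32q)$ keep the count decodable for every $k_{\max}$. Theorem 3 again gives one code per count.
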